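# The Value of Feedback for Trajectory Estimation and Obfuscation in Mixing POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molloy and Nair showed that the smoother entropy of a partially observed Markov decision process (POMDP) can be minimised or maximised by the same kind of dynamic programming. We ask how far the resulting feedback policies can outperform open-loop control, and find that the two problems behave very differently. We compare policies by their *information gain*, the amount that the measurements subtract from the smoother entropy. Let $\tau$ be a mixing time and let $\Lambda=2+\log(1/\rho_{\min})$, where $\rho_{\min}$ is the smallest positive open-loop state probability. For obfuscation in a finite POMDP that mixes uniformly over the controls, feedback lowers the gain by a factor of at most $O(\tau\Lambda)$, and examples attain this order. For estimation, when the controls select sensors for a stationary, irreducible and aperiodic chain, we determine the largest factor by which feedback can raise the gain, over all finite sensor suites. Up to factors polynomial in $\tau$ and $\Lambda$, it is the reciprocal of the error of the chain's best one-step tracking gate. For $n$ independent copies of any such chain that is not i.i.d., the factor is $O(n\log n)$ for obfuscation but exponential in $n$ for estimation, with an exponent that we compute exactly.

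**Index Terms.** POMDP, smoother entropy, directed information, controlled sensing, adaptivity gap.

## I. Introduction

A controller may wish to reveal the trajectory of a partially observed system, as in target tracking, or to conceal it, as in privacy-preserving control. Molloy and Nair [1] express both aims through the *smoother entropy*, the entropy of the state trajectory conditioned on all measurements and controls. They prove that minimising it and maximising it each lead to a belief-state problem with concave costs, so that the same solvers produce feedback policies for both.

In their formulation, the controller and the trajectory estimator see the same data. A controller that is hiding the trajectory therefore discloses everything it learns. A controller that is revealing the trajectory is rewarded for what it learns, and can use that knowledge to learn more. This suggests that feedback has different worth in the two problems, despite their common structure. We make the difference quantitative.

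### A. Related Work

The papers [1], [2] construct feedback policies for smoother-entropy objectives, but do not bound their advantage over open-loop control. The information gain that we use is the directed-information term in the decomposition of [1]. It is also the privacy loss of Tanaka *et al.* [3].

Feedback does not improve covariance-based sensor scheduling in linear Gaussian models [4]. In stochastic submodular maximisation with independent outcomes, it is worth at most a constant factor [5], [6]. Neither result covers measurements of a general hidden Markov chain. For information objectives, Williams *et al.* [7] compare greedy with optimal open-loop schedules, and Chen *et al.* [8] compare greedy with optimal adaptive testing of a static state. Krause and Guestrin [9] bound the advantage of adaptive design for Gaussian processes additively, using the entropy of the unknown parameters. We know of no earlier characterisation, chain by chain, of the multiplicative value of feedback. The question is analogous to that answered by the factor-of-two bound on Gaussian feedback capacity [10].

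The principle that acquired information limits the benefit of feedback appears in [11], [12]. Our obfuscation bound applies it when the cost is the information itself. Our proofs also borrow the comparison with uninformative measurements used in adaptive sensing [13], Hellinger chain rules [14], [15], and the splitting of Markov kernels [16]. Dobrushin coefficients are used for filter stability in [17], and gates are a standard device in tracking [18].

### B. Contributions

All state, control and measurement spaces are finite. The parameters $\tau$ and $\Lambda$ are defined in Section II.

1. For dynamics that mix uniformly over the controls, we show that replaying the controls of any policy in open loop multiplies its information gain by at most $96\tau\Lambda$. We also bound the change in its other costs. A family of examples with four sensors requires a factor of $\tau\Lambda/90$.

2. For controlled sensing of a stationary, irreducible and aperiodic chain, we show that the largest factor $\Gamma_{\rm est}$ by which feedback can increase the gain satisfies
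$$
\frac{1}{50\,\tau\Lambda\,\varepsilon}\;\le\;\Gamma_{\rm est}\;\le\;\frac{5200\,\tau^2\Lambda}{\varepsilon}.
$$
Here $\varepsilon$ is the *gate error*, the value of a linear program determined by the transition matrix.

3. For independent copies of such a chain, we find the exact exponential growth rate of $\Gamma_{\rm est}$. For symmetric binary chains it is a Chernoff information.

The second result is informative for chains that mix rapidly, and we do not claim that its powers of $\tau$ and $\Lambda$ are optimal. The factors above compare information gains. They do not bound ratios of the smoother entropy that remains.

### C. Paper Organisation

Section II poses the problem, and Section III collects the inequalities we need. Sections IV and V treat obfuscation and estimation, respectively. Section VI interprets the results for multiple targets and for other criteria. Section VII concludes.

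### D. Notation

Logarithms are natural. Probability mass functions (pmfs) are row vectors, and inequalities and minima between vectors are entrywise. The total mass of a nonnegative vector $\nu$ is $|\nu|$, and $p\otimes q$ is a product measure. Superscripts denote sequences up to a given time.

Relative entropy is $D(p\|q)$. For nonnegative vectors, $h^2(p,q)\triangleq\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. For a pmf $\nu$ and a stochastic matrix $B$, the joint input-output pmf is $\nu\circ B$. Its mutual information $\mathcal I(\nu,B)$ is concave in $\nu$. The *Dobrushin coefficient* of a stochastic matrix is the largest total variation distance between two of its rows.

## II. Problem Formulation and Solution Approach

This section defines the value of feedback and outlines how we bound it.

### A. Smoother Entropy and Information Gain

Let the state space $\mathcal X$ have $N_x\ge2$ elements, and let $X_0\sim\rho$. The *record* at time $k$ is $Z_k\triangleq(Y^k,U^{k-1})$, with $Z_0$ empty. For $1\le k\le T$, a policy $\mu$ draws the control $U_{k-1}$ from a pmf that depends on $Z_{k-1}$. The next state and measurement are then drawn as
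$$
X_k\sim A_{U_{k-1}}(X_{k-1},\cdot),\qquad Y_k\sim B_{U_{k-1}}(X_k,\cdot).
$$
This is the model of [1] with finitely many measurement values and no initial measurement. Policies are defined on all records, including those of probability zero. The belief $\pi_k$ is the conditional pmf of $X_k$ given $Z_k$.

By [1, Section III], the smoother entropy satisfies
$$
H_\mu(X^T|Y^T,U^{T-1})=H(X_0)+\sum_{k=1}^T H_\mu(X_k|X_{k-1},U_{k-1})-G(\mu), \tag{1}
$$
where the *information gain* $G(\mu)\triangleq\sum_{k=1}^TG_k$ has terms
$$
G_k\triangleq I_\mu(X_k;Y_k|Z_{k-1},U_{k-1})=E_\mu\big[\mathcal I(\pi_{k-1}A_{U_{k-1}},B_{U_{k-1}})\big]. \tag{2}
$$
Given $(Z_{k-1},U_{k-1})$, the mean of $\pi_k$ is $\pi_{k-1}A_{U_{k-1}}$. Hence any pmf $\sigma$ determined by $(Z_{k-1},U_{k-1})$ satisfies
$$
E_\mu D(\pi_k\|\sigma)=G_k+E_\mu D(\pi_{k-1}A_{U_{k-1}}\|\sigma). \tag{3}
$$

A policy is *open-loop* if its control sequence is drawn in advance, independently of the system. Its gain, smoother entropy and expected costs are averages of those of deterministic control sequences.

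### B. Mixing Assumptions and the Value of Feedback

Our obfuscation bound allows the controls to affect the dynamics.

**Assumption 1 (Uniform mixing).** Every product $A_{u_1}\cdots A_{u_\tau}$ has Dobrushin coefficient at most $1/2$. For $1\le k\le T$, the nonzero entries of every pmf $\rho A_{u_1}\cdots A_{u_k}$ are at least $\rho_{\min}>0$. We put $\Lambda\triangleq2+\log(1/\rho_{\min})$.

Our estimation results concern the following special case.

**Assumption 2 (Controlled sensing).** Every $A_u$ equals one irreducible and aperiodic matrix $A$, and $\rho A=\rho$. Here $\rho_{\min}\triangleq\min_x\rho(x)$, $\Lambda$ is as above, and $\tau$ is the least positive integer with
$$
\tfrac12\rho\le A^\tau(x,\cdot)\le\tfrac32\rho\quad\text{for all }x. \tag{4}
$$

The bounds (4) persist for higher powers of $A$, and Assumption 2 implies Assumption 1. Under Assumption 2, (1) becomes $H(X^T)-G(\mu)$. Estimation then maximises $G$, and obfuscation minimises it.

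A *sensor suite* is a finite family $\{B_u\}$. For a chain satisfying Assumption 2, let $\Gamma_{\rm est}(A)$ and $\Gamma_{\rm obf}(A)$ be the least constants such that
$$
\max_{\mu}G(\mu)\le\Gamma_{\rm est}(A)\max_{\mu\text{ open-loop}}G(\mu),
\qquad
\min_{\mu\text{ open-loop}}G(\mu)\le\Gamma_{\rm obf}(A)\min_{\mu}G(\mu)
$$
for every sensor suite and every horizon. Both constants are at least one.

### C. Solution Approach

Let $\rho_k\triangleq\rho A_{U_0}\cdots A_{U_{k-1}}$ be the pmf that $X_k$ would have if the realised controls were applied in open loop. We track the controller's knowledge through
$$
\Phi_k\triangleq E_\mu h^2(\pi_k,\rho_k).
$$
Under Assumption 2, $\rho_k=\rho$.

For obfuscation, we show that a small gain forces $\Phi_k$ to be small on average, so the controls work nearly as well without feedback. For estimation, we show that knowledge accumulates slowly from ignorance and survives for only $O(\tau/\varepsilon)$ steps.

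## III. Hellinger Bounds for Belief States

We use three standard facts.

- **(H1)** The function $h$ is a metric. Its square is homogeneous of degree one and subadditive in the pair $(p,q)$, hence jointly convex. It does not increase when one stochastic matrix is applied to both arguments. For pmfs, $h^2\le2$.
- **(H2)** For pmfs, $h^2(p,q)\le D(p\|q)$. If $p\le Vq$, then $D(p\|q)\le(2+\log V)h^2(p,q)$ [19].
- **(H3)** If $K$ has Dobrushin coefficient $\delta$, then $h^2(pK,qK)\le\delta h^2(p,q)$ for all pmfs $p,q$ [20].

For a nonnegative array $P(z,x)$ and a pmf $\sigma$ on $\mathcal X$, define
$$
\Psi_\sigma(P)\triangleq\min_{Q\ge0}h^2(P,Q\otimes\sigma),
$$
where $Q$ may have any total mass. This measures how far $P$ is from a law in which the state has pmf $\sigma$ independently of the record.

**Lemma 3.1.** *The function $\Psi_\sigma$ is homogeneous of degree one and subadditive, and $\Psi_\sigma(P)\le|P|$. If $P$ is the pmf of $(Z,X)$ and $\pi$ is the conditional pmf of $X$ given $Z$, then*
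$$
Eh^2(\pi,\sigma)\le2\Psi_\sigma(P).
$$

*Proof:* The first assertions follow from (H1) and the choice $Q=0$. Put $a\triangleq\sum_x\sqrt{\pi(x)\sigma(x)}\in[0,1]$. Minimising over each $Q(z)$ separately gives $\Psi_\sigma(P)=E[1-a^2]$. Since $h^2(\pi,\sigma)=2(1-a)\le2(1-a^2)$, the last assertion follows. ∎

The next inequality is known with other constants [14], [15]. Its useful feature is that the expectation is taken under only one of the two laws. We include a short proof.

**Lemma 3.2.** *Let $P$ and $Q$ be laws of finite-valued variables $W_1,\dots,W_n$, specified by conditional pmfs $P_j$ and $Q_j$. Then*
$$
h^2(P,Q)\le4\sum_{j=1}^nE_Q\,h^2\big(P_j(\cdot|W^{j-1}),Q_j(\cdot|W^{j-1})\big).
$$

*Proof:* With $0/0=0$, let
$$
\Delta_j\triangleq\sum_{w^j}\frac{(P(w^j)-Q(w^j))^2}{P(w^j)+Q(w^j)}=2-4\sum_{w^j}\frac{P(w^j)Q(w^j)}{P(w^j)+Q(w^j)}.
$$
Then $\Delta_0=0$ and $h^2(P,Q)\le\Delta_n$. Consider a prefix $w^{j-1}$ with probabilities $a,b>0$ and next-step pmfs $p,q$ under $P,Q$, respectively. Put $\theta=a/(a+b)$. The prefix contributes to $\Delta_j-\Delta_{j-1}$ the amount
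$$
\frac{4ab}{a+b}\Big[1-\sum_w\frac{p_wq_w}{\theta p_w+(1-\theta)q_w}\Big]
=\frac{4ab}{a+b}\sum_w\frac{(p_w-q_w)^2}{p_w/(1-\theta)+q_w/\theta}.
$$
By the Cauchy–Schwarz inequality, the last denominator is at least $(\sqrt{p_w}+\sqrt{q_w})^2$. The contribution is therefore at most $4b\,h^2(p,q)$. Prefixes with $ab=0$ contribute nothing. Summing over prefixes and over $j$ gives the result. ∎

## IV. The Value of Feedback for Active Obfuscation

Here we convert any policy into an open-loop policy, bound the loss, and show that the order of the bound cannot be improved.

### A. Open-Loop Replay

We first bound the controller's knowledge by what it has disclosed.

**Lemma 4.1.** *Under Assumption 1, every policy satisfies $\sum_{k=1}^T\Phi_k\le12\tau G(\mu)$.*

*Proof:* Fix $k$, let $s=\max\{k-\tau,0\}$, and put $\sigma_j\triangleq\pi_sA_{U_s}\cdots A_{U_{j-1}}$ for $s\le j\le k$. By (3) and data processing,
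$$
E_\mu D(\pi_j\|\sigma_j)\le G_j+E_\mu D(\pi_{j-1}\|\sigma_{j-1}),\qquad s<j\le k.
$$
As $\sigma_s=\pi_s$, (H2) gives $E_\mu h^2(\pi_k,\sigma_k)\le b_k\triangleq\sum_{j=s+1}^kG_j$.

If $s=0$, then $\sigma_k=\rho_k$. Otherwise (H3), applied to the realised product of $\tau$ matrices, gives $h^2(\sigma_k,\rho_k)\le\frac12h^2(\pi_s,\rho_s)$. With $\Phi_j=0$ for $j\le0$, the triangle inequality yields
$$
\sqrt{\Phi_k}\le\sqrt{b_k}+\sqrt{\Phi_{k-\tau}/2}.
$$
Take Euclidean norms over $k$. The result follows from $\sum_kb_k\le\tau G(\mu)$ and $(1-2^{-1/2})^{-2}<12$. ∎

Next, a sensor that leaves the posterior close to a reference pmf cannot be very informative under that reference.

**Lemma 4.2.** *Let $\sigma$ be a pmf whose nonzero entries are at least $\rho_{\min}$. Let $\pi$ be the random posterior obtained from a prior $\nu$ and a sensor $B$. Then*
$$
\mathcal I(\sigma,B)\le8\Lambda\,Eh^2(\pi,\sigma).
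$$

*Proof:* Every posterior obtained from the prior $\sigma$ is at most $\sigma/\rho_{\min}$. Thus (H2) and Lemma 3.1 give $\mathcal I(\sigma,B)\le2\Lambda\Psi_\sigma(\sigma\circ B)$. Choosing $Q=\nu B$ and applying the triangle inequality through $\nu\circ B$ gives
$$
\sqrt{\Psi_\sigma(\sigma\circ B)}\le h(\sigma,\nu)+\sqrt{Eh^2(\pi,\sigma)}.
$$
Finally, $h^2(\sigma,\nu)\le Eh^2(\pi,\sigma)$ by convexity, because $\nu=E\pi$. ∎

The *replay* $\tilde\mu$ of a policy $\mu$ runs $\mu$ on an independent simulation of the system, then applies the recorded controls to the real system. It is an open-loop policy. As in [1], we allow an additional cost
$$
J(\mu)\triangleq E_\mu\Big[c_T(X_T)+\sum_{k=0}^{T-1}c_k(X_k,U_k)\Big].
$$

**Theorem 4.1.** *Under Assumption 1, every policy satisfies*
$$
G(\tilde\mu)\le96\,\tau\Lambda\,G(\mu).
$$
*Moreover, for all cost functions with values in $[0,\bar c]$,*
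$$
\Big|\sqrt{J(\tilde\mu)}-\sqrt{J(\mu)}\Big|\le\sqrt{12\,\bar c\,\tau\,G(\mu)}.
$$

*Proof:* The controls have the same law under $\mu$ and $\tilde\mu$. Under $\tilde\mu$, the pmf of $X_k$ given the controls is $\rho_k$. Concavity of $\mathcal I$ and (2) therefore imply
$$
G(\tilde\mu)\le\sum_{k=1}^TE_\mu\,\mathcal I(\rho_k,B_{U_{k-1}}).
$$
Condition on $(Z_{k-1},U_{k-1})$ and apply Lemma 4.2 with $\sigma=\rho_k$ and $\nu=\pi_{k-1}A_{U_{k-1}}$. The $k$th term is at most $8\Lambda\Phi_k$, and Lemma 4.1 proves the first claim.

For the second, write $c_T(x,U_T)$ for $c_T(x)$. Then
$$
J(\mu)=\sum_{k=0}^TE_\mu\sum_x c_k(x,U_k)\pi_k(x),
$$
and $J(\tilde\mu)$ is the same expression with $\rho_k$ in place of $\pi_k$. These are the squared $L^2$ norms of $\sqrt{c_k\pi_k}$ and $\sqrt{c_k\rho_k}$. The squared norm of their difference is at most $\bar c\sum_k\Phi_k$, so Lemma 4.1 applies again. ∎

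To cover the full obfuscation objective of [1], let $H_{\max}\triangleq\max_{x,u}H(A_u(x,\cdot))$ and define the *shortfall*
$$
S(\mu)\triangleq H(X_0)+TH_{\max}-H_\mu(X^T|Y^T,U^{T-1})+J(\mu).
$$
Up to a constant, this is the objective of [1] with entropy weight $\beta=-1$.

**Corollary 4.1.** *Under Assumption 1, with costs in $[0,\bar c]$, some deterministic control sequence has shortfall at most*
$$
24\tau(\bar c+\log N_x+4\Lambda)\min_\mu S(\mu).
$$
*Under Assumption 2, $\Gamma_{\rm obf}(A)\le96\tau\Lambda$.*

*Proof:* By (1), $S=J'+G$, where $J'$ has costs in $[0,\bar c+\log N_x]$. Theorem 4.1 gives
$$
J'(\tilde\mu)\le2J'(\mu)+24\tau(\bar c+\log N_x)G(\mu).
$$
Add the bound on $G(\tilde\mu)$, and choose a control sequence no worse than the average under $\tilde\mu$. The last assertion is immediate from Theorem 4.1. ∎

### B. Sharpness

**Proposition 4.1.** *For all integers $M\ge n\ge2$, there is a chain satisfying Assumption 2 with $n\le\tau\le2n$, $\log M\le\Lambda\le8\log M$ and*
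$$
\Gamma_{\rm obf}(A)\ge\tau\Lambda/90.
$$
*A suite of four sensors suffices.*

*Proof:* The state is $(\theta,a,w)\in\{0,1\}\times\{0,\dots,n\}\times\{1,\dots,M\}$. At each step, $w$ is redrawn uniformly. Independently, with probability $1/n$, the bit $\theta$ is redrawn uniformly and its age $a$ is reset to zero. Otherwise $\theta$ is kept and $a$ becomes $\min\{a+1,n\}$.

Put $q=(1-1/n)^n\in[1/4,1/e]$. In stationarity the three coordinates are independent, $P(a=n)=q$, and $P(a=i)=n^{-1}(1-1/n)^i$ for $i<n$. Thus $1/(2enM)\le\rho_{\min}\le1/M$, which gives the bounds on $\Lambda$.

The ratio $A^{2n}(x,x')/\rho(x')$ equals $1$ when $x'$ has age below $n$, and equals $1\pm q$ otherwise. Hence $\tau\le2n$. Also $\tau\ge n$, since age $n$ cannot be reached sooner from age zero.

A control consists of a guess $b\in\{0,1\}$ and a decision whether to query $\theta$. The sensor reports $\theta$ if queried. It also reports $w$ if $a=n$ and $b\ne\theta$. It reports nothing else. As the sensors are deterministic, $G=H(Y^T)$ for deterministic policies.

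Under any fixed control sequence, each step reports $w$ with probability $q/2\ge1/8$. Conditioning on all bits and ages gives $G\ge(T/8)\log M$.

Now query at times $1,n+1,2n+1,\dots$, and always guess the latest reported bit. After time one, a bit of age $n$ has not changed since the preceding query, so $w$ is never reported. This policy has
$$
G\le\lceil T/n\rceil\log2+\log(M+1).
$$
Letting $T\to\infty$ gives $\Gamma_{\rm obf}(A)\ge n\log M/(8\log2)\ge\tau\Lambda/90$. ∎

## V. The Value of Feedback for Active Estimation

Assumption 2 holds throughout this section. We introduce the gate error and then bound $\Gamma_{\rm est}(A)$ from both sides in terms of it.

### A. Tracking Gates

A *gate* is a function $\phi:\mathcal X^2\to[0,1]$. We regard $\phi(x,\cdot)$ as a randomised region in which to look for the successor of $x$. Its *volume* at $x$ and its *miss probability* are
$$
v_x(\phi)\triangleq\sum_{x'}\rho(x')\phi(x,x'),\qquad
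\operatorname{miss}(\phi)\triangleq\sum_{x,x'}\rho(x)A(x,x')\big(1-\phi(x,x')\big).
$$
The *gate error* of the chain is
$$
\varepsilon=\varepsilon(A)\triangleq\min_\phi\max\Big\{\max_xv_x(\phi),\ \operatorname{miss}(\phi)\Big\}.
$$

The next lemma supplies both an optimal gate and a diffuse component of the transition matrix.

**Lemma 5.1.** *The gate error has the following properties.*

1. *We have $\frac12\max_x\rho(x)\le\varepsilon\le\frac12$.*
2. *Some gate has miss probability $\varepsilon$ and volume $\varepsilon$ at every state.*
3. *There are vectors $0\le\lambda_x\le A(x,\cdot)$ with $\lambda_x\le|\lambda_x|\rho/\varepsilon$ and $\sum_x\rho(x)|\lambda_x|\ge\varepsilon$.*

*Proof:* The gate $\phi\equiv1/2$ gives $\varepsilon\le1/2$. An optimal gate has $\phi(x,x')\le\varepsilon/\rho(x')$. Counting only the misses at a given $x'$ yields $\varepsilon\ge\rho(x')-\varepsilon$. This proves 1).

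For each $x$, fill a gate in decreasing order of $A(x,x')/\rho(x')$ until its volume is exactly $\varepsilon$. There is then a threshold $t_x\ge0$ such that $\phi(x,x')=1$ when this ratio exceeds $t_x$, and $\phi(x,x')=0$ when it is below $t_x$. This gate minimises the miss probability among gates with all volumes at most $\varepsilon$, so $\operatorname{miss}(\phi)\le\varepsilon$. Strict inequality would allow us to shrink $\phi$ slightly and contradict the definition of $\varepsilon$. This proves 2).

Finally, put $\lambda_x\triangleq\min\{A(x,\cdot),t_x\rho\}$. The threshold property gives
$$
|\lambda_x|=t_x\varepsilon+\sum_{x'}A(x,x')\big(1-\phi(x,x')\big).
$$
Hence $t_x\le|\lambda_x|/\varepsilon$ and $\sum_x\rho(x)|\lambda_x|\ge\operatorname{miss}(\phi)=\varepsilon$, which proves 3). ∎

### B. An Upper Bound for Every Sensor Suite

Fix a sensor suite, and write
$$
g\triangleq\max_u\mathcal I(\rho,B_u),\qquad\Psi\triangleq\Psi_\rho.
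$$
A *run of length $n$ from $\nu$* draws $X_1\sim\nu$ and makes $n$ measurements under some policy. Let $P_\nu^n$ be the joint pmf of $(Z_n,X_n)$. For a fixed policy it is linear in $\nu$, and we extend it to nonnegative vectors $\nu$.

We first show that a controller starting with a diffuse belief acquires knowledge slowly.

**Lemma 5.2.** *Let $\nu\le K\rho$ be a pmf, and let $n>r\tau$ for an integer $r\ge0$. For every policy,*
$$
\Psi(P_\nu^n)\le g(8K\tau+12n)+2^{1-r}h^2(\nu,\rho).
$$

*Proof:* Compare the run with a null system that has the same chain and policy, but draws $Y_j$ from $\rho B_{U_{j-1}}$ regardless of the state. In the null system, the record is independent of the state sequence. Let $Q$ be the pmf of that record.

Apply Lemma 3.2 to the full sequence of states, controls and measurements, taking expectations under the null system. The conditional laws differ only at the measurements. By (H2), every control $u$ satisfies
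$$
\sum_x\rho(x)\,h^2\big(B_u(x,\cdot),\rho B_u\big)\le\mathcal I(\rho,B_u)\le g.
$$
In the null system, $X_j$ is independent of $U_{j-1}$ and has pmf $\nu A^{j-1}$. This pmf is always at most $K\rho$, and is at most $\frac32\rho$ when $j>\tau$. Marginalising to $(Z_n,X_n)$ gives
$$
h^2(P_\nu^n,Q\otimes\nu A^{n-1})\le4g\big(K\tau+\tfrac32n\big).
$$
By (H3), $h^2(\nu A^{n-1},\rho)\le2^{-r}h^2(\nu,\rho)$. The triangle inequality and $(a+b)^2\le2a^2+2b^2$ finish the argument. ∎

Now put
$$
s\triangleq\lceil10/\varepsilon\rceil,\qquad L\triangleq s(\tau+1)+6\tau+1.
$$
Since $\varepsilon\le1/2$, we have
$$
20\tau\le10\tau/\varepsilon\le L\le25\tau/\varepsilon. \tag{5}
$$
When $gL$ is small, even exact knowledge of the state is mostly lost within $L$ steps.

**Lemma 5.3.** *For every pmf $\nu$ and every policy, $\Psi(P_\nu^L)\le13gL+0.07$.*

*Proof:* Consider the times $j=i(\tau+1)$ for $1\le i\le s$. If $(X_j,X_{j+1})=(x,x')$, flag that transition with probability $\lambda_x(x')/A(x,x')$. The flags use auxiliary randomness and are hidden from the controller.

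The earlier flags involve only states up to time $j-\tau$. Given those states and flags, (4) shows that $X_j$ has pmf at least $\rho/2$. By Lemma 5.1, the next flag then has conditional probability at least $\varepsilon/2$. The probability of no flag is thus at most $e^{-s\varepsilon/2}\le e^{-5}$.

Condition on the first flag occurring at time $j$, on $X_j=x$, and on the record $Z_j$. What remains is a run of length $L-j>6\tau$ from $\lambda_x/|\lambda_x|\le\rho/\varepsilon$, under the continuation of the policy. By Lemma 5.2 and (5), the conditional pmf of $(Z_L,X_L)$ has $\Psi$ at most
$$
g(8\tau/\varepsilon+12L)+2^{-4}\le13gL+2^{-4}.
$$
We average these bounds using Lemma 3.1. The event with no flag contributes at most $e^{-5}$, and $2^{-4}+e^{-5}<0.07$. ∎

The constant $0.07$ must be removed to obtain a bound proportional to $g$. We do so by applying Lemma 5.3 only to the concentrated part of the belief.

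**Lemma 5.4.** *In any run of length $L$ from a pmf $\nu$,*
$$
Eh^2(\pi_L,\rho)\le\tfrac12h^2(\nu,\rho)+52gL.
$$

*Proof:* Write $\nu=\nu_0+\nu_1$ with $\nu_0\triangleq\min\{\nu,2\rho\}$, and put $d\triangleq h^2(\nu,\rho)$. The identity $2(\sqrt t-1)^2-(t-2)=(\sqrt t-2)^2$ gives $|\nu_1|\le2d$. Lemma 3.1 with a trivial record gives
$$
|\nu_0|\,h^2(\nu_0/|\nu_0|,\rho)\le2h^2(\nu_0,\rho)\le2d.
$$
Apply Lemma 5.2 to $\nu_0/|\nu_0|$, with $K=2/|\nu_0|$ and $r=6$. By homogeneity and (5),
$$
\Psi(P_{\nu_0}^L)\le g(16\tau+12L)+d/16\le13gL+d/16.
$$
Lemma 5.3 gives
$$
\Psi(P_{\nu_1}^L)\le|\nu_1|(13gL+0.07)\le13gL+0.14d.
$$
Since $P_\nu^L=P_{\nu_0}^L+P_{\nu_1}^L$, Lemma 3.1 yields $Eh^2(\pi_L,\rho)\le52gL+0.405d$. ∎

**Theorem 5.1.** *Under Assumption 2, for every sensor suite and horizon, every policy satisfies*
$$
G(\mu)\le2600\,Tg\,\tau\Lambda/\varepsilon,
$$
*while some constant control has gain at least $Tg/(2\tau)$. Consequently,*
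$$
\Gamma_{\rm est}(A)\le5200\,\tau^2\Lambda/\varepsilon.
$$

*Proof:* For $1\le k\le L$, Lemmas 3.1 and 5.2, with $\nu=\rho$, $K=1$ and $r=0$, give $\Phi_k\le26gL$.

Given $Z_k$, the next $L$ steps form a run from $\pi_kA$, and $h^2(\pi_kA,\rho)\le h^2(\pi_k,\rho)$. Lemma 5.4 therefore gives
$$
\Phi_{k+L}\le\tfrac12\Phi_k+52gL.
$$
By induction, $\Phi_k\le104gL$ at all times. By (3) and (H2),
$$
G_k\le E_\mu D(\pi_k\|\rho)\le\Lambda\Phi_k. \tag{6}
$$
Summing and using (5) proves the first claim.

Next, always use a control $u$ that attains $g$. Its gain is $I(X^T;Y^T)$, which can only decrease if we retain just the times $1,1+\tau,1+2\tau,\dots$. At each such time, (4) shows that the state pmf given the earlier retained measurements is at least $\rho/2$. Since $\mathcal I(\cdot,B_u)$ is concave and nonnegative, each of the $\lceil T/\tau\rceil$ retained measurements contributes at least $g/2$. ∎

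### C. A Lower Bound from Steerable Sensors

A sensor that sees only the inside of a gate is seldom useful in open loop. With feedback, each sighting tells the controller where to look next.

**Theorem 5.2.** *Under Assumption 2,*
$$
\Gamma_{\rm est}(A)\ge\frac1{50\,\tau\Lambda\,\varepsilon}.
$$
*If $\varepsilon\le1/(100\tau)$, one suite of $N_x+1$ sensors achieves at least this factor at all sufficiently long horizons.*

*Proof:* If $\varepsilon>1/(100\tau)$, the bound is below one. Assume therefore that $\varepsilon\le1/(100\tau)$.

Take the gate of Lemma 5.1, part 2), and add a search control $*$ with $\phi(*,\cdot)\equiv\varepsilon$. Let $\xi_k$ be independent uniform variables on $[0,1]$, independent of the chain. Under control $u\in\mathcal X\cup\{*\}$, the sensor reports $X_k$ if $\xi_k\le\phi(u,X_k)$, and reports a blank otherwise.

Under a fixed control sequence, each measurement is non-blank with probability $\varepsilon$. Since $N_x\le1/\rho_{\min}$ and $1/\varepsilon\le2/\rho_{\min}$, the gain satisfies
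$$
G\le\sum_{k=1}^TH(Y_k)\le T\varepsilon\log(eN_x/\varepsilon)\le2T\Lambda\varepsilon. \tag{7}
$$

For the feedback policy, put $m=\lfloor1/(4\varepsilon)\rfloor$ and divide time into epochs of length $2m$. Begin each epoch with the search control. Thereafter use control $x$ if the last measurement reported $x$, and search otherwise.

The first sighting occurs within $m$ steps with probability at least $1-e^{-m\varepsilon}\ge1-e^{-0.24}$. Its time is independent of the chain and of the later variables $\xi_k$. By stationarity, each later event $\{\xi_k>\phi(X_{k-1},X_k)\}$ has probability $\varepsilon$. A union bound shows that none occurs in the epoch with probability at least $1-2m\varepsilon\ge1/2$. Hence the whole second half of the epoch is reported with probability at least $0.1$.

Put $j=\lfloor m/\tau\rfloor\ge25$, and let $V$ consist of the states at epoch times $m+\tau,\dots,m+j\tau$. By (4) and Lemma 5.1, every entry of $A^\tau$ is at most $3\varepsilon$. Given the record $Z$ before the epoch, every value of $V$ thus has probability at most $(3\varepsilon)^j$.

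We use the following form of Fano's inequality [21]. If all conditional probabilities of $V$ given $Z$ are at most $p$, and $\hat V$ is a function of $(Z,Z')$, then
$$
I(V;Z'|Z)\ge P(\hat V=V)\log(1/p)-\log2.
$$
Let $Z'$ be the record of the epoch. The gain during the epoch is $I(X^T;Z'|Z)\ge I(V;Z'|Z)$, and so is at least
$$
0.1\,j\log\frac1{3\varepsilon}-\log2\ \ge\ 0.35j-\log2\ \ge\ 0.3\,m/\tau.
$$
For $T\ge4m$, complete epochs cover at least two thirds of the horizon, giving $G\ge0.1\,T/\tau$. Comparison with (7) yields a factor of at least $1/(20\tau\Lambda\varepsilon)$. ∎

## VI. Operational Interpretations and Comparisons

We now evaluate the bounds for several targets, and relate them to the size of the sensor suite and to marginal-entropy criteria.

### A. Estimating or Obfuscating Many Targets

Suppose that $n$ targets move independently according to a fixed chain $A$, and that sensors may observe them jointly. Let $P(x,x')\triangleq\rho(x)A(x,x')$, and define
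$$
\mathcal E(A)\triangleq\min_Q\max\big\{D(Q\|P),\ D(Q\|Q_0\otimes\rho)\big\}.
$$
The minimum is over pmfs $Q$ on $\mathcal X^2$, and $Q_0$ is the first marginal of $Q$.

**Corollary 6.1.** *For every fixed chain satisfying Assumption 2,*
$$
\Gamma_{\rm obf}(A^{\otimes n})=O(n\log n),\qquad
\lim_{n\to\infty}\frac1n\log\Gamma_{\rm est}(A^{\otimes n})=\mathcal E(A).
$$
*The exponent is positive unless the chain is i.i.d.*

*Proof:* By (4), $A^\tau=\frac12\mathbf 1\rho+\frac12K$ for a stochastic matrix $K$ with $\rho K=\rho$. Thus
$$
A^{r\tau}=(1-2^{1-r})\mathbf 1\rho+2^{1-r}K^{r-1}A^\tau,
$$
and so $|A^{r\tau}(x,x')/\rho(x')-1|\le2^{-r}$. The product chain therefore has parameters $\tau_n\le\tau\lceil\log_2(4n)\rceil$ and $\Lambda_n\le n\Lambda$. Corollary 4.1 gives the first claim. By Theorems 5.1 and 5.2, it remains to prove $\varepsilon(A^{\otimes n})=e^{-n\mathcal E(A)+o(n)}$.

We use two standard estimates for types [22], each valid up to factors polynomial in $n$. The pairs of sequences with joint type $Q$ have $P^{\otimes n}$-probability $e^{-nD(Q\|P)}$. For a fixed first sequence of type $Q_0$, the second sequences that give joint type $Q$ have $\rho^{\otimes n}$-probability $e^{-nD(Q\|Q_0\otimes\rho)}$.

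Let a gate accept exactly the joint types with $D(Q\|Q_0\otimes\rho)\ge\mathcal E(A)$. Every rejected type has $D(Q\|P)\ge\mathcal E(A)$. As there are polynomially many types, all volumes and the miss probability are at most $e^{-n\mathcal E(A)+o(n)}$.

Conversely, choose joint types within the support of $P$ that converge to a minimiser. Average any gate over the corresponding type class. If the average is at least $1/2$, some volume is at least $e^{-n\mathcal E(A)-o(n)}$. Otherwise the miss probability is at least that large.

Finally, $\mathcal E(A)=0$ forces $Q=P=\rho\otimes\rho$ at the minimiser. ∎

For example, let each target be a bit that flips with probability $p\in(0,1)$. Write $d(\cdot\|\cdot)$ for binary relative entropy, and let $q$ be the flip probability under $Q$. Data processing bounds the two divergences below by $d(q\|p)$ and $d(q\|1/2)$, with equality for symmetric $Q$. Hence
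$$
\mathcal E(A)=\min_q\max\{d(q\|p),\,d(q\|1/2)\},
$$
which is the Chernoff information between the two Bernoulli laws.

At $p=0.1$, this exponent is about $0.112$, whereas $I(X_0;X_1)\approx0.368$. The mutual information describes how small a gate can be while usually containing the next state. To benefit fully from such a gate, however, the controller must keep the targets in view for about as long as it takes to find them. This requirement balances the gate's volume against its miss probability.

### B. The Number of Controls

A large advantage in estimation requires many controls. If there are $N_u$ of them, then under Assumption 2,
$$
G_k\le E_\mu D\big(B_{U_{k-1}}(X_k,\cdot)\,\|\,\rho B_{U_{k-1}}\big)\le\sum_u\mathcal I(\rho,B_u)\le N_ug.
$$
By the constant-control bound of Theorem 5.1, feedback is worth at most $2\tau N_u$ for that suite. The exponential factor in Corollary 6.1 thus needs exponentially many joint pointing choices. The bound of Theorem 4.1 has no dependence on $N_u$.

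### C. Comparison with Marginal Entropies

Molloy and Nair contrast the smoother entropy with the sum of the filter entropies $H_\mu(X_k|Z_k)$. Under Assumption 2, (6) and Lemma 4.1 give
$$
G(\mu)\le\sum_{k=1}^T\big[H(\rho)-H_\mu(X_k|Z_k)\big]\le12\tau\Lambda\,G(\mu).
$$
Our bounds on the value of feedback therefore also hold for the reduction in this sum, with an additional factor of at most $12\tau\Lambda$. In particular, the estimation exponent $\mathcal E(A)$ is the same for both criteria.

## VII. Conclusion

Measured by information gain, feedback has very different worth in the two smoother-entropy problems. For obfuscation under uniform mixing, it is worth a factor of at most $O(\tau\Lambda)$, and this order is attained. For estimation by controlled sensing of a stationary chain, its largest worth is the reciprocal of the gate error, up to factors polynomial in $\tau$ and $\Lambda$.

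We have not determined the best powers of $\tau$ and $\Lambda$ for estimation, or a corresponding characterisation when the controls also affect the dynamics. Systems that can be held still indefinitely, such as the grid example of [1], do not mix uniformly and lie outside our assumptions.
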